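# Incremental EM at high accuracy: error rates from the total posterior variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of per-example conditional expectations (E steps) needed to bring the squared mean field of EM below $\varepsilon$ on a sum of $n$ terms. We use the hypotheses of the analysis of Fast Incremental EM, with an M step defined on the whole space, and we drop the Lipschitz condition on the gradient of the Lyapunov function. The best published bound in this framework is $O(n+\sqrt n/\varepsilon)$. We give an algorithm with expected cost $\widetilde O(n+\sqrt\tau\,(n/\varepsilon)^{3/4})$, where $\tau$ bounds the trace of the average posterior covariance of the sufficient statistics. This bound has no explicit dependence on the dimension, and it is the smaller one when $\varepsilon\ll 1/(n\tau^2)$. If the M step has $p\ge2$ bounded derivatives, $\widetilde O(n\tau^{p-1}\varepsilon^{-1/2-1/(2p)})$ E steps suffice with high probability. If all its derivatives are bounded and the statistics are bounded, the exponent of $1/\varepsilon$ can be made arbitrarily small, with a very large but dimension-free constant. Arithmetic is exact, and the linear algebra between E steps is not counted.

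## 1 Introduction

### 1.1 State of the art

One iteration of EM (Dempster et al., 1977) on $n$ examples computes $n$ conditional expectations. Incremental versions, starting with Neal and Hinton (1998), compute only a few. They are compared through the number of E steps needed to reach $\mathbb E\|h\|^2\le\varepsilon$, where $h$ is the mean field of EM. Throughout, $\varepsilon$ bounds a *squared* norm and $\widetilde O$ hides logarithms. In this section, the initial gap and the regularity constants are held fixed.

Karimi et al. (2019) introduced Fast Incremental EM (FIEM) and proved the bound $O(n+n^{2/3}/\varepsilon)$. Fort, Gach and Moulines (2021) improved its constants and added the bound $O(n+\sqrt n\,\varepsilon^{-3/2})$. Their result is our starting point. SPIDER-EM (Fort, Moulines and Wai, 2020) reaches $O(n+\sqrt n/\varepsilon)$. For general smooth finite sums, this order cannot be improved (Peng et al., 2026).

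General-purpose methods are faster at high accuracy when the whole objective has more derivatives.

- With Lipschitz Hessians, $\widetilde O(n\varepsilon^{-3/4}+n^{3/4}\varepsilon^{-7/8})$ component gradients suffice (Allen-Zhu and Li, 2018).
- With Lipschitz third derivatives, $\widetilde O(\varepsilon^{-5/6})$ full gradients suffice (Carmon et al., 2017). This exponent is optimal for deterministic dimension-free methods (Zhou, 2026).
- If each call also returns the Hessian of a component, the optimal order is $(n/\varepsilon)^{3/4}$ (Wu et al., 2026).
- In dimension $q$, finite-difference Hessians give $O(\sqrt q\,\varepsilon^{-3/4})$ full gradients (Doikov and Grapiglia, 2023).

The hypotheses of FIEM do not include a Lipschitz Hessian for the objective, so these results do not cover its setting.

### 1.2 Contributions

Let $\tau$ be the bound on the total posterior variance defined in (3). It can always be taken $O(q)$, where $q$ is the dimension of the statistics. For a latent variable with $g$ states it can be taken $O(g)$, whatever $q$.

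| Result | Hypotheses | E steps |
|---|---|---|
| FIEM | H1–H4, Lipschitz $\dot V$ | $n+n^{2/3}/\varepsilon$ |
| SPIDER-EM | H1–H4, Lipschitz $\dot V$ | $n+\sqrt n/\varepsilon$ |
| **Theorem 3** | H1–H4 | $\widetilde O\big(n+\sqrt\tau\,(n/\varepsilon)^{3/4}\big)$ |
| Theorem 7 | H1–H4, H5($p$) | $\widetilde O\big(n\tau^{p-1}\varepsilon^{-1/2-1/(2p)}\big)$ |
| Proposition 8 | H1–H4, H5($p$) for all $p$, bounded statistics | $O(n\varepsilon^{-\gamma})$ for each $\gamma>0$ |

Theorem 3 is the main result. Up to a logarithm, it multiplies the leading term of SPIDER-EM by $(n\tau^2\varepsilon)^{1/4}$. The gain is thus polynomial, but confined to $\varepsilon\ll1/(n\tau^2)$. For larger $\varepsilon$, a variant of the algorithm keeps the order of SPIDER-EM (Proposition 4). The last two rows hold with high probability and use full passes over the data. We do not prove that the new exponents are optimal.

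### 1.3 Origin of the tools

The recursive estimator comes from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Nguyen et al. (2025) use such an estimator with unit step size for difference-of-convex problems. Hessians serve as control variates in Gower et al. (2018). Accelerating EM with the missing information matrix goes back to Louis (1982) and Lange (1995). For the Bregman form of EM, see Kunstner et al. (2021).

Our matrix updates combine the randomized power method (Kuczyński and Woźniakowski, 1992) with a potential inspired by the trace potential of Rodomanov and Nesterov (2021). Liu et al. (2023) exploit decaying Hessian spectra in gradient methods. Section 4 combines the splitting of Shroff and Keller (1993) with the Taylor-model argument of Birgin et al. (2017).

The step that we believe is new concerns the $n$ posterior covariances. They are Lipschitz on average in *nuclear* norm. As a result, each can be tracked in operator norm at an amortized cost of logarithmically many E steps per refresh.

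## 2 Motivation

### 2.1 The problem

We minimize $F=n^{-1}\sum_{i=1}^n\mathcal L_i+\mathsf R$ over $\Theta\subseteq\mathbb R^d$, where
$$\mathcal L_i(\theta)=-\log\int_{\mathsf Z}\tilde h_i(z)\exp\big(\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)\big)\,\mu(\mathrm dz).$$

**H1.** The measure $\mu$ is $\sigma$-finite. The functions $\tilde h_i\ge0$, $\psi_i$, $\mathsf R$ and the $\mathbb R^q$-valued functions $s_i$, $\phi$ are measurable. Each $\mathcal L_i(\theta)$ is finite.

The normalized integrand is the posterior distribution of example $i$.

**H2.** The posterior expectation $\bar s_i(\theta)$ of $s_i$ exists for all $i$ and $\theta$.

Let $\bar s$ and $\overline\psi$ be the averages of the $\bar s_i$ and of the $\psi_i$.

**H3.** For every $s\in\mathbb R^q$, the function $\overline\psi+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$.

The domain of $\mathsf T$ is all of $\mathbb R^q$, as in Fort, Gach and Moulines (2021) and in SPIDER-EM. The March 2020 draft of the former allows a smaller domain if the iterates stay in it. We do not treat that case.

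### 2.2 The EM algorithm and the total posterior variance

EM iterates the map $\bar s\circ\mathsf T$. Set
$$h(s)=\bar s\circ\mathsf T(s)-s,\qquad V=F\circ\mathsf T,\qquad \eta=\phi\circ\mathsf T .$$

**H4.** The map $\eta$ is $C^1$, and its Jacobian $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz.

Replace $(s_i,\phi)$ by $(\sqrt{v_{\max}}\,s_i,\ \phi/\sqrt{v_{\max}})$. This multiplies $\|h\|^2$ by $v_{\max}$ and changes neither $F$ nor the $L_i$. **From now on $v_{\max}=1$**, and $\kappa=1/v_{\min}$. We fix a starting point $\widehat S^0$ and a finite $\Delta\ge V(\widehat S^0)-\inf V$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. Define
$$A_i(x)=\log\int\tilde h_i\,e^{\langle s_i,x\rangle}\mathrm d\mu,\qquad m_i=\nabla A_i,\qquad \Sigma_i=\nabla^2A_i,$$
and let $A,m,\Sigma$ be their averages over $i$. Thus $m_i(x)$ and $\Sigma_i(x)$ are the posterior mean and covariance of $s_i$ at the natural parameter $x$. Define also
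$$W(s)=\max_\theta\{\langle s,\phi(\theta)\rangle-\overline\psi(\theta)-\mathsf R(\theta)\},\qquad D(s',s)=W(s')-W(s)-\langle\eta(s),s'-s\rangle,$$
and $\mathsf G(s)=D(s+h(s),s)$. The last quantity is the decrease of the EM surrogate in one exact iteration.

We will use the following inequality (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex on $\mathbb R^q$ with $\lambda$-Lipschitz gradient, then
$$\|\nabla f(x')-\nabla f(x)\|^2\le2\lambda\,\{f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\}.\tag{1}$$

**Lemma 1.** *Assume H1–H4.*

1. *The map $\eta=\nabla W$ is a bijection of $\mathbb R^q$. Each $A_i$ is finite and smooth on $\mathbb R^q$. Moreover $\bar s_i\circ\mathsf T=m_i\circ\eta$ and $\|\Sigma_i\|\le\kappa L_i$.*
2. *The gradient of $V$ is $\dot V=-Bh$, and $\|\dot V\|^2\le\|h\|^2\le2\kappa\,\mathsf G$.*
3. *Given $s,s'$, let $e=s'-m(\eta(s))$, $u=\eta(s')-\eta(s)$ and $\mathrm{KL}(s,s')=A(\eta(s'))-A(\eta(s))-\langle m(\eta(s)),u\rangle\ge0$. Then*
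$$V(s')-V(s)\le\min\Big\{\tfrac12\|e\|^2-\mathsf G(s)-\mathrm{KL}(s,s'),\ \ \|e\|^2-\tfrac14\|u\|^2\Big\}.\tag{2}$$

*Proof.* By the definition of $W$,
$$\langle\eta(s),s'-s\rangle\le W(s')-W(s)\le\langle\eta(s'),s'-s\rangle .$$
Hence $\nabla W=\eta$ and $\nabla^2W=B$. So $W$ is strongly convex and $\eta$ is a bijection. In particular $\phi$ is onto, and H1 makes $A_i$ finite everywhere, hence smooth. The Jacobian of $m_i\circ\eta$ is $\Sigma_iB$, which gives $\|\Sigma_i\|\le\kappa L_i$.

Next, $V(s)=\langle s,\eta(s)\rangle-W(s)-A(\eta(s))$. Differentiation and the strong convexity of $W$ give item 2. The same formula gives
$$V(s')-V(s)+\mathrm{KL}(s,s')=\langle e,u\rangle-D(s',s)=D(s+h(s),s')-\mathsf G(s).$$
We have $D(s+h(s),s')\le\|e\|^2/2$, and $D(s',s)\ge\|u\|^2/2$ by (1). Together with $\langle e,u\rangle\le\|e\|^2+\|u\|^2/4$, this proves (2). ∎

An *E step* is one evaluation of one $m_i$. Since $\phi$ is onto, it is an evaluation of $\bar s_i$ at some parameter. An *M step* is one evaluation of $\eta$.

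Fix numbers $\tau\ge\beta\ge1$ such that
$$\|\Sigma_i(x)\|\le\beta,\qquad \operatorname{Tr}\Sigma(x)\le\tau\qquad\text{for all }i\text{ and }x.\tag{3}$$
This is not an additional hypothesis: $\beta=1\vee\kappa\max_iL_i$ and $\tau=q\beta$ are always admissible. Note that this $\beta$ involves the largest $L_i$, while the FIEM bound involves their quadratic mean.

The number $\tau$ is often much smaller than $q\beta$. If each $s_i$ takes its values in an affine subspace of dimension $g\ge1$, which may depend on $i$, then $\tau=g\beta$ is admissible. Also, $\tau$ bounds the mean squared error of a one-draw Monte Carlo E step on a uniformly chosen example. It therefore plays the role of the variance constant in the analysis of perturbed FIEM.

### 2.3 The Jacobian-tracking incremental EM algorithm

Our algorithm, JIEM, keeps for each example a symmetric matrix $J_i$ that approximates $\Sigma_i$ and serves as a control variate. The matrices are corrected only at certain iterations, called *anchors*. A clock $c$ triggers an anchor when too many iterations have passed or the parameter has moved too much.

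**Algorithm 1: JIEM**

**Data:** $K_{\max}$, $\widehat S^0$, $\varepsilon>0$, $N>0$.
**Result:** $\widehat S^k$, $k=0,\dots,K_{\max}$.

Set $J_i=0$ for all $i$. For $k=0,\dots,K_{\max}-1$:

1. Compute $\eta_k=\eta(\widehat S^k)$. If $k\ge1$, set $u_k=\eta_k-\eta_{k-1}$ and add $1+\|u_k\|^2/\varepsilon$ to $c$.
2. If $k=0$ or $c\ge N$, then $k$ is an anchor. Set $c=0$ and $\widehat S^{k+1}=m(\eta_k)$. Update each $J_i$ by Algorithm 2 with $f=m_i$ and $x=\eta_k$.
3. Otherwise, which requires $N>1$, put each $i$ in a batch $\mathcal B_k$ independently with probability $1/N$. With $\rho_{k,i}=m_i(\eta_k)-m_i(\eta_{k-1})-J_iu_k$, set
$$\widehat S^{k+1}=\widehat S^k+\Big(\frac1n\sum_{i=1}^nJ_i\Big)u_k+\frac Nn\sum_{i\in\mathcal B_k}\rho_{k,i}.$$

**Algorithm 2: calibration**

**Data:** a map $f\in\{m,m_1,\dots,m_n\}$, a point $x$ and the value $f(x)$; numbers $\delta>0$, $\omega\in(0,1/12]$ and $\bar\tau\ge\operatorname{Tr}\nabla f(x)$; a symmetric $J$ with $\|J\|_*\le2\bar\tau$.
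**Result:** an updated $J$.

Set
$$\Lambda=1+\frac{3\bar\tau}\delta,\quad \ell=1+\Big\lceil20\log\frac{100\Lambda}{\omega^2}\Big\rceil,\quad \zeta=\frac{\omega^2\delta}{100(\ell+1)\sqrt q},\quad t=\frac\zeta{2\beta^{3/2}}.$$
Repeat the following *round*, which evaluates $f$ at most $\ell+1$ times.

1. Draw $y_0\sim\mathcal N_q(0,\mathrm I)$. For $j=0,\dots,\ell$, set
$$y_{j+1}=\frac{\|y_j\|}t\Big\{f\Big(x+t\frac{y_j}{\|y_j\|}\Big)-f(x)\Big\}-Jy_j,$$
with $y_{j+1}=0$ if $y_j=0$.
2. If $\|y_{\ell+1}\|\le3\delta\|y_\ell\|$, return $J$.
3. Add $\delta\,\dfrac{y_\ell y_{\ell+1}^T+y_{\ell+1}y_\ell^T}{2\|y_\ell\|\,\|y_{\ell+1}\|}$ to $J$. If now $\|J\|_*>2\bar\tau$, set $J=0$.

JIEM never evaluates a posterior covariance. It does store $n$ matrices and perform linear algebra of cost polynomial in $q$. Its bounds are therefore most relevant when E steps dominate the running time.

## 3 Error rates for a randomly stopped JIEM

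### 3.1 Error rates: a general result

Let $\mathsf A$ be the number of anchors. Extend the notation $u_k$ to $k=K_{\max}$, and set
$$\mathcal U=\sum_{k=1}^{K_{\max}}\mathbb E\|u_k\|^2,\qquad \mathcal K=\sum_{k=1}^{K_{\max}}\mathbb E\,\mathrm{KL}(\widehat S^{k-1},\widehat S^k),$$
$$\mathcal X=\frac{N\,(N\wedge K_{\max})}{n^2}\ \mathbb E\sum_{\substack{k<K_{\max}\\ k\text{ not an anchor}}}\ \sum_{i=1}^n\|\rho_{k,i}\|^2 .$$

**Theorem 2.** *Assume H1–H4. Run Algorithm 1 with any rule for updating the $J_i$ at anchors that keeps them bounded. Then*
$$\sum_{k=0}^{K_{\max}-1}\mathbb E\,\mathsf G(\widehat S^k)+\mathcal K\le\Delta+\frac{\mathcal X}2,\qquad \mathcal U\le4\Delta+4\mathcal X,\qquad \mathbb E\mathsf A\le1+\frac{K_{\max}+\mathcal U/\varepsilon}N .$$
*Apart from the updates of the $J_i$, the expected number of E steps is at most $n\,\mathbb E\mathsf A+2nK_{\max}/N$.*

In the next two statements, $K$ is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run.

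### 3.2 A uniform random stopping rule with calibration

**Theorem 3.** *Assume H1–H4, let $\beta,\tau$ satisfy (3), and let $0<\varepsilon\le1\wedge\Delta^2$. Run JIEM with*
$$K_{\max}=\Big\lceil\frac{2\Delta}\varepsilon\Big\rceil,\quad N=\frac1{\sqrt{26\tau}}\Big(\frac n{\beta\varepsilon}\Big)^{1/4},\quad \delta=N\tau\sqrt{\beta\varepsilon},\quad\bar\tau=n\tau,\quad\omega=\frac1{12\Lambda^3}.$$
*Then*
$$\mathbb E\|\dot V(\widehat S^K)\|^2\le\mathbb E\|h(\widehat S^K)\|^2\le2\kappa\,\mathbb E\,\mathsf G(\widehat S^K)\le2\kappa\varepsilon .$$
*The run uses $K_{\max}$ M steps. For a universal constant $C$, its expected number of E steps is at most*
$$C\Big(n+\beta^{1/4}\tau^{1/2}\,\Delta\,\frac{n^{3/4}}{\varepsilon^{3/4}}\Big)\log\frac{2n\tau}\varepsilon .$$

The stopping rule and the error criterion are those of the FIEM analysis. The number of M steps has the same order as for SPIDER-EM.

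For example, take $\tau=O(1)$ and $\varepsilon=n^{-2}$. The bound is $n^{8/3}$ for FIEM, $n^{5/2}$ for SPIDER-EM and $n^{9/4}\log n$ for JIEM.

### 3.3 A uniform random stopping rule without calibration

The following variant covers moderate accuracies. Its proof controls the variance through (1), a standard device in variance reduction (see Condat and Richtárik, 2025).

**Proposition 4.** *Assume H1–H4 and let $0<\varepsilon\le\Delta$. Keep $J_i=0$, and take $N=\sqrt{n/(2\beta)}$ and $K_{\max}=\lceil\Delta/\varepsilon\rceil$. Then $\mathbb E\,\mathsf G(\widehat S^K)\le\varepsilon$, and the expected number of E steps is $O(n+\sqrt{\beta n}\,\Delta/\varepsilon)$.*

### 3.4 Proofs

#### 3.4.1 Proof of Theorem 2

The maps $m_i$ and $\eta$ are Lipschitz and the $J_i$ are bounded. The iterates are therefore bounded over the finite horizon, and all expectations below are finite.

Let $\mathcal F_k$ be generated by the draws made before iteration $k$. Let $a_k$ be the number of iterations since the last anchor, with $a_k=0$ at an anchor. Then $a_k$ is $\mathcal F_k$-measurable and $a_k<N\wedge K_{\max}$.

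Set $e_k=\widehat S^{k+1}-m(\eta_k)$. It vanishes at anchors. At any other iteration,
$$e_k-e_{k-1}=\frac1n\sum_{i=1}^n(N\mathbb 1_{i\in\mathcal B_k}-1)\,\rho_{k,i}.$$
Given $\mathcal F_k$, this increment is centered, with second moment at most $\sigma_k^2=Nn^{-2}\sum_i\|\rho_{k,i}\|^2$. For $j\ge1$, the event $\{a_k=j\}$ implies $\{a_{k-1}=j-1\}$. Hence
$$\mathbb E\big[\|e_k\|^2\mathbb 1_{a_k=j}\big]\le\mathbb E\big[\|e_{k-1}\|^2\mathbb 1_{a_{k-1}=j-1}\big]+\mathbb E\big[\sigma_k^2\mathbb 1_{a_k=j}\big].$$
Summing over $k$ and using induction on $j$, we get
$$\sum_k\mathbb E\big[\|e_k\|^2\mathbb 1_{a_k=j}\big]\le\sum_k\mathbb E\big[\sigma_k^2\mathbb 1_{a_k\ge1}\big].$$
Summing over $j$ gives $\sum_k\mathbb E\|e_k\|^2\le\mathcal X$.

Apply the two bounds in (2) to $(\widehat S^k,\widehat S^{k+1})$ and sum over $k$. This proves the first two inequalities. The third holds because the clock gains at least $N$ between consecutive anchors. Finally, an anchor costs $n$ E steps, and any other iteration costs $2n/N$ in conditional expectation. ∎

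#### 3.4.2 Proof of Theorem 3

We use Lemmas 5 and 6 of Section 3.4.4. The choice of parameters gives $N\delta=\sqrt n/26$.

**Step 1. Residuals between two anchors.** Let $k_0$ be an anchor, and let $E_i=\Sigma_i(\eta_{k_0})-J_i$ after calibration. Over the subsequent iterations that precede the next anchor, $\sum_k(1+\|u_k\|^2/\varepsilon)<N$. Therefore
$$\sum_k\|u_k\|^2\le N\varepsilon,\qquad \sum_k\|u_k\|\le\tfrac12N\sqrt\varepsilon .$$
We have $\rho_{k,i}=\int_0^1(\Sigma_i(\eta_{k-1}+\xi u_k)-J_i)\,u_k\,\mathrm d\xi$. Lemma 5 and $\beta\le\tau$ give
$$\|\rho_{k,i}\|\le\big(\|E_i\|+2\beta^{3/2}N\sqrt\varepsilon\big)\|u_k\|\le(\|E_i\|+2\delta)\|u_k\| .$$
Hence $\sum_k\|\rho_{k,i}\|^2\le(2\|E_i\|^2+8\delta^2)N\varepsilon$. By Lemma 6, the expectation of the right-hand side given $\mathcal F_{k_0}$ is at most $42\delta^2N\varepsilon$.

**Step 2. The error.** Sum over the anchors and use $42/26^2<1/16$. With Theorem 2, this gives
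$$\mathcal X\le\frac\varepsilon{16}(N\wedge K_{\max})\,\mathbb E\mathsf A\le\frac{2K_{\max}\varepsilon+\mathcal U}{16}\le\frac{2K_{\max}\varepsilon+4\Delta+4\mathcal X}{16}.$$
Since $2\Delta\le K_{\max}\varepsilon$, it follows that $\mathcal X\le K_{\max}\varepsilon/3$. Theorem 2 now yields $\mathbb E\,\mathsf G(\widehat S^K)\le\varepsilon$, and Lemma 1 gives the other error bounds. It also yields
$$\mathcal U\le4K_{\max}\varepsilon,\qquad \mathbb E\mathsf A\le1+\frac{5K_{\max}}N,\qquad\mathbb E\sum_k\|u_k\|\le\sqrt{K_{\max}\mathcal U}\le2K_{\max}\sqrt\varepsilon .\tag{4}$$

**Step 3. The cost of calibration.** Consider the nonnegative potential $\sum_i\|\Sigma_i(x)-J_i\|_*$, where $x$ is the natural parameter at the latest anchor. Before the first calibration it is at most $n\tau$. By Lemma 5, the changes of $x$ raise it by at most $4n\sqrt\beta\,\tau\sum_k\|u_k\|$ in total. The net decrease produced by all calibrations is at most the sum of these two quantities.

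By Lemma 6 and (4), the expected total number of rounds is therefore at most
$$2n\,\mathbb E\mathsf A+\frac{2n\tau}\delta\big(1+8K_{\max}\sqrt{\beta\varepsilon}\big)\le2n+\frac nN\Big(26K_{\max}+\frac2{\sqrt{\beta\varepsilon}}\Big).$$

**Step 4. Conclusion.** Since $\varepsilon\le1\wedge\Delta^2$ and $\beta\ge1$, we have $K_{\max}\le3\Delta/\varepsilon$ and $(\beta\varepsilon)^{-1/2}\le\Delta/\varepsilon$. Moreover,
$$\frac nN=\sqrt{26\tau}\;n^{3/4}(\beta\varepsilon)^{1/4},\qquad \Lambda=1+3\sqrt{26\tau}\;n^{3/4}(\beta\varepsilon)^{-1/4}.$$
A round thus costs at most $\ell+1=O(\log(2n\tau/\varepsilon))$ E steps. By Theorem 2 and (4), the remaining E steps number at most $n+7nK_{\max}/N$ in expectation. Adding the two costs proves the theorem. ∎

#### 3.4.3 Proof of Proposition 4

Inequality (1), applied to each $A_i$, gives
$$\frac1n\sum_i\|\rho_{k,i}\|^2\le2\beta\,\mathrm{KL}(\widehat S^{k-1},\widehat S^k).$$
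Thus $\mathcal X\le\mathcal K$. Theorem 2 then gives $\sum_k\mathbb E\,\mathsf G(\widehat S^k)\le\Delta$, $\mathcal K\le2\Delta$ and $\mathcal U\le12\Delta$. The expected cost is at most $n+(n/N)(3K_{\max}+12\Delta/\varepsilon)$. ∎

#### 3.4.4 Auxiliary results

**Lemma 5.** *Assume H1–H4. For all $x,x'$,*
$$\|\Sigma_i(x)-\Sigma_i(x')\|\le4\beta^{3/2}\|x-x'\|,\qquad \frac1n\sum_{i=1}^n\|\Sigma_i(x)-\Sigma_i(x')\|_*\le4\sqrt\beta\,\tau\,\|x-x'\| .$$
*For each $j\ge2$, the operator norm of $\nabla^jA_i$ is at most $c_j\beta^{j/2}$, where $c_j$ depends only on $j$.*

*Proof.* Let $X=s_i(Z)-m_i(x)$, where $Z$ follows the posterior at $x$. By (3),
$$\log\mathbb Ee^{\langle v,X\rangle}=A_i(x+v)-A_i(x)-\langle m_i(x),v\rangle\le\beta\|v\|^2/2.\tag{5}$$
Let $u$ be a unit vector and $v=u/\sqrt\beta$. The derivative of $\Sigma_i$ in the direction $u$ is $S_i=\mathbb E[XX^T\langle X,u\rangle]$. Since $|a|\le\cosh a$ for all real $a$,
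$$-Y_i\preceq S_i\preceq Y_i,\qquad Y_i=\sqrt\beta\;\mathbb E[XX^T\cosh\langle X,v\rangle].$$
Evaluating these inequalities on an eigenbasis of $S_i$ gives $\|S_i\|\le\|Y_i\|$ and $\|S_i\|_*\le\operatorname{Tr}Y_i$.

Let $d_\pm=m_i(x\pm v)-m_i(x)$, so that $\|d_\pm\|^2\le\beta$. A change of measure and (5) give
$$\mathbb E\big[XX^Te^{\pm\langle X,v\rangle}\big]=\mathbb E\big[e^{\pm\langle X,v\rangle}\big]\big(\Sigma_i(x\pm v)+d_\pm d_\pm^T\big)\preceq2\big(\Sigma_i(x\pm v)+d_\pm d_\pm^T\big).$$
Hence $\|Y_i\|\le4\beta^{3/2}$. The points $x\pm v$ do not depend on $i$, so
$$\frac1n\sum_i\operatorname{Tr}Y_i\le2\sqrt\beta\,(\tau+\beta)\le4\sqrt\beta\,\tau .$$
Integration along the segment from $x$ to $x'$ proves both Lipschitz bounds.

Finally, $\nabla^jA_i(x)[u,\dots,u]$ is the $j$-th cumulant of $\langle X,u\rangle$. By (5), the moment of order $l$ of this variable is $O_l(\beta^{l/2})$. The moment-cumulant formula and polarization give the last claim. ∎

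**Lemma 6.** *Assume H1–H4. In Algorithm 2, write $E=\nabla f(x)-J$. Call a round* good *if it either returns with $\|E\|\le4\delta$, or lowers $\|E\|_*$ by at least $4\delta/5$.*

1. *Given the past, each round is good with probability at least $1-2\omega$.*
2. *Let $E_{\rm in}$ and $E_{\rm out}$ be the initial and final values of $E$. The number $\nu$ of rounds satisfies $\mathbb E\nu\le2+\frac2\delta\,\mathbb E\big[\|E_{\rm in}\|_*-\|E_{\rm out}\|_*\big]$.*
3. *If $\omega=1/(12\Lambda^3)$, then $\mathbb E\|E_{\rm out}\|^2\le17\delta^2$.*

*Proof.* At the start of each round, $\|E\|_*\le3\bar\tau\le\Lambda\delta$. A reset to $J=0$ lowers $\|E\|_*$, since it takes this norm from above $\bar\tau$ to at most $\bar\tau$. By Lemma 5,
$$\|y_{j+1}-Ey_j\|\le\zeta\|y_j\|.\tag{6}$$

*Item 1.* Let $\lambda=\|E\|$. If $\lambda\le2\delta$, then (6) shows that the round returns, so it is good.

Suppose $\lambda>2\delta$, and let $w$ be a unit eigenvector of $E$ for an eigenvalue of modulus $\lambda$. The bound on the Gaussian density and Markov's inequality show that, with probability at least $1-\omega-2\omega^2\ge1-2\omega$,
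$$|\langle w,y_0\rangle|\ge\omega,\qquad\|Ey_0\|\le\Lambda\delta/\omega,\qquad\|y_0\|\le\sqrt q/\omega .$$
We work on this event. Let $z_j=(E/\lambda)^jy_0$. Let $b_+$ and $b_-$ be the projections of $z_\ell$ on the spectral subspaces of $E$ for $[0.95\lambda,\lambda]$ and $[-\lambda,-0.95\lambda]$. Put $b=b_++b_-$ and $b'=b_+-b_-$. Then $\|b\|=\|b'\|\ge\omega$, and
$$\|z_\ell-b\|\le0.95^{\ell-1}\frac{\|Ey_0\|}\lambda\le\frac\omega{100},\qquad \Big\|\frac E\lambda\,b-b'\Big\|\le0.05\|b\| .$$
By (6) and induction, for $j\le\ell+1$,
$$\|\lambda^{-j}y_j-z_j\|\le\big((1+\zeta/\lambda)^j-1\big)\|y_0\|\le(\ell+1)\frac\zeta\delta\|y_0\|\le\frac\omega{100}.$$
Consequently,
$$\|\lambda^{-\ell}y_\ell-b\|\le0.02\|b\|,\qquad\|\lambda^{-\ell-1}y_{\ell+1}-b'\|\le0.07\|b\|.\tag{7}$$
In particular $\|y_{\ell+1}\|\ge0.9\lambda\|y_\ell\|>0$. If the round returns, then $\lambda\le4\delta$ and the round is good.

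Suppose it does not return. By (7), the unit vectors along $y_\ell$ and $y_{\ell+1}$ are within $0.04$ and $0.14$ of $b/\|b\|$ and $b'/\|b\|$ respectively. The matrix added to $J$ is thus within $0.18\delta$, in nuclear norm, of
$$H=\delta\,\frac{bb'^T+b'b^T}{2\|b\|^2}=\delta\,\frac{b_+b_+^T-b_-b_-^T}{\|b\|^2}.$$
Because $0.95\lambda>\delta$, the matrix $E-H$ is still positive on the first spectral subspace and negative on the second. It agrees with $E$ on their orthogonal complement. Taking traces on the two subspaces gives $\|E-H\|_*=\|E\|_*-\delta$. So the round lowers $\|E\|_*$ by at least $0.82\delta$, and it is good.

*Item 2.* No round raises $\|E\|_*$ by more than $\delta$. Consider the first $\nu\wedge j$ rounds. At least $(\nu\wedge j)-1$ of them update $J$. By item 1, the expected number of them that are not good is at most $2\omega\,\mathbb E[\nu\wedge j]$. The expected decrease of $\|E\|_*$ over these rounds is therefore at least
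$$0.8\delta\,(\mathbb E[\nu\wedge j]-1)-3.6\,\omega\delta\,\mathbb E[\nu\wedge j]\ \ge\ \delta\big(\tfrac12\mathbb E[\nu\wedge j]-1\big).$$
The decrease is at most $3\bar\tau$, so $\mathbb E\nu\le2\Lambda$. Letting $j\to\infty$ proves item 2.

*Item 3.* The probability that some round is not good is at most $2\omega\,\mathbb E\nu\le1/(3\Lambda^2)$. Hence
$$\mathbb E\|E_{\rm out}\|^2\le16\delta^2+\frac{(\Lambda\delta)^2}{3\Lambda^2}\le17\delta^2. \qquad∎$$

## 4 The case of a smooth M step

### 4.1 Error rates

For an integer $p\ge2$, consider the following additional condition.

**H5($p$).** The map $\eta$ is $C^p$, and its derivatives of orders $2,\dots,p$ are bounded by $M$ in operator norm.

This holds for every $p$ when $\eta$ is affine. It also holds for every $p$, under H1–H4, when $\overline\psi+\mathsf R=\Psi\circ\phi$ for a log-Laplace transform $\Psi$. The latter is the case of unpenalized maximum likelihood with a common complete-data model.

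Indeed, in that case $\nabla\Psi=\eta^{-1}$ and $\mathrm I\preceq\nabla^2\Psi\preceq\kappa\mathrm I$. The cumulant argument of Lemma 5 bounds the higher derivatives of $\Psi$, and hence those of $\eta$, in terms of $p$ and $\kappa$.

In this section, a *pass* is one evaluation of $m$ or of $\Phi=m\circ\eta$. It costs $n$ E steps and at most one M step.

**Theorem 7.** *Assume H1–H4 and H5($p$). Let $0<\varepsilon\le1\wedge\Delta^2$ and $\alpha\in(0,1)$. There is an algorithm which, with probability at least $1-\alpha$, returns $s$ with $\|h(s)\|^2\le\varepsilon$ after at most*
$$C\,\tau^{p-1}\,\Delta\,\varepsilon^{-\frac12-\frac1{2p}}\,\log\frac{2\tau(1+\Delta)}{\alpha\varepsilon}$$
*passes. The constant $C$ depends only on $p,\beta,\kappa,M$.*

For large $p$ the exponent approaches $1/2$, with no explicit dependence on $q$. The reason is that $\Sigma$ has only $O(\tau)$ large eigenvalues, and EM contracts in the other directions.

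**Proposition 8.** *Assume H1–H4, H5($p$), and $\|s_i(z)\|\le\mathsf b$ for all $i$ and $z$, where $\mathsf b\ge1$. Set $k_\star=16\,\mathsf b^4e^{8\mathsf b^2}$, and let $\varepsilon,\alpha\in(0,1)$. There is an algorithm which, with probability at least $1-\alpha$, returns $s$ with $\|h(s)\|^2\le\varepsilon$ after at most*
$$C\,\varepsilon^{-k_\star/(2p)}\log\frac2{\alpha\varepsilon}$$
*passes. The constant $C$ depends only on $p,\mathsf b,\kappa,M$.*

Since $k_\star$ does not depend on $p$, every positive exponent is reached when H5($p$) holds for all $p$. The constant is very large, and the algorithm includes a global search that uses no data. Proposition 8 is an asymptotic statement rather than a practical method.

### 4.2 Proof of Theorem 7

Constants $C$ depend only on $p,\beta,\kappa,M$. By Lemma 5 and H5($p$), the derivatives of $\Phi$ of orders $1,\dots,p$ are bounded by $C$. The map $h$ is $(\beta+1)$-Lipschitz.

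Set
$$\epsilon=\sqrt\varepsilon,\qquad \varrho=\frac1{16\beta^{3/2}},\qquad c_0=\frac1{128\kappa^2},\qquad r=c_1\epsilon^{1/p}.$$
The constant $c_1\le\varrho/(4p)$ is fixed in Step 3. The algorithm proceeds by stages. We describe a stage started at $s_0$.

**Step 1. A large mean field.** If $\|h(s_0)\|^2>c_0r\epsilon/(10\beta)$ or $\|h(s_0)\|>\varrho/8$, the stage moves to $\Phi(s_0)$. By Lemma 1, $V$ decreases by at least $r\epsilon/C$. From now on, assume that neither inequality holds.

**Step 2. Elimination of the contracting directions.** Run Algorithm 2 with $f=m$, $x=\eta(s_0)$, $J=0$, $\bar\tau=\tau$ and $\delta=1/32$. Suppose that all its rounds are good; Step 5 accounts for this event. Then there are at most $1+40\tau$ rounds, and
$$\|\Sigma(\eta(s_0))-J\|\le1/8,\qquad \|J\|_*\le2\tau .$$

Let $U$ be spanned by the eigenvectors of $J$ whose eigenvalues exceed $1/8$ in modulus. Its dimension $k$ is at most $16\tau$. Let $P$ be the orthogonal projector on $U^\perp$. Then $\|P\Sigma(\eta(s_0))\|\le1/4$. By Lemma 5,
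$$\|P\,\Sigma(\eta(s))\|\le1/2\quad\text{on the closed ball }\mathbb B\text{ of center }s_0\text{ and radius }\varrho.\tag{8}$$

For $a\in U$ with $\|a\|\le\varrho/4$, consider the map
$$s\mapsto s_0+a+P(\Phi(s)-s_0).$$
By (8), it is a $1/2$-contraction on $\mathbb B$. Its values on $\mathbb B$ lie within $\varrho/4+\varrho/8+\varrho/2<\varrho$ of $s_0$. Let $\sigma(a)$ be its fixed point. Iterating the map computes $\sigma(a)$ to any accuracy $\xi\le1$ in $O(\log(2/\xi))$ passes.

The fixed point equation gives $Ph(\sigma(a))=0$. Thus $g=h\circ\sigma$ takes its values in $U$.

By the implicit function theorem, $\sigma$ is $C^p$. Its differential is the restriction to $U$ of $(\mathrm I-P\Sigma B)^{-1}$, which has norm at most $2$. Differentiate the fixed point equation $j$ times, for $2\le j\le p$. This expresses $(\mathrm I-P\Sigma B)\nabla^j\sigma$ through derivatives of $\Phi$ and lower derivatives of $\sigma$. By induction, the derivatives of $\sigma$ and $g$ of orders $1,\dots,p$ are bounded by $C$.

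**Step 3. A polynomial model of $g$.** Identify $U$ with $\mathbb R^k$, and set $t=r/(k+1)^{p-1}$. Use as nodes the points $t\mathbf j$, where $\mathbf j\in\mathbb N^k$ and $|\mathbf j|\le p-1$. There are at most $(k+1)^{p-1}$ of them. Compute $g$ at each node to accuracy $t^p$, projecting the result on $U$. This takes at most $C\tau^{p-1}\log(2\tau/\varepsilon)$ passes.

Let $\hat g$ be obtained from these values by Newton's interpolation formula
$$\mathcal If(a)=\sum_{|\mathbf j|\le p-1}\binom{a/t}{\mathbf j}\,\mathsf D^{\mathbf j}f(0),$$
where $\mathsf D^{\mathbf j}$ is the mixed forward difference with step $t$. The operator $\mathcal I$ reproduces polynomials of degree at most $p-1$. For $\|a\|\le2r$, bounding each term gives
$$\|\mathcal If(a)\|\le C(k+1)^{p-1}(r/t)^{p-1}\max_{\text{nodes}}\|f\|.$$
Apply this to the difference between the computed values and the Taylor polynomial of $g$ of degree $p-1$ at $0$. That difference is at most $Ct^p$ at the nodes. For $\|a\|\le2r$ we obtain
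$$\|\hat g(a)-g(a)\|\le Cr^p+C(k+1)^{p-1}r^{p-1}t\le Cr^p\le c_0\epsilon,\tag{9}$$
where the last inequality fixes $c_1$.

**Step 4. Descent without E steps.** Let $v=V\circ\sigma$ and $Z=B^{-1}-P\Sigma$, evaluated at $\sigma(a)$. Lemma 1 and Step 2 give $\partial_wv=-\langle g,Z^{-1}w\rangle$ for $w\in U$. By (8), $\langle y,Zy\rangle\ge\|y\|^2/2$ for all $y$, and $\|Z\|\le2\kappa$. Therefore
$$\|Z^{-1}\|\le2,\qquad\langle w,Z^{-1}w\rangle\ge\frac{\|w\|^2}{8\kappa^2}=16c_0\|w\|^2.\tag{10}$$

Starting from $a=0$, take steps of a fixed length in the direction $w=\hat g(a)/\|\hat g(a)\|$. Choose this length at most $r$, and at most $c_0\epsilon$ divided by the bound on $\nabla g$. Stop as soon as $\|\hat g(a)\|\le\epsilon/2$ or $\|a\|\ge r$.

Along a step from $a$, (9) gives $\|g-\hat g(a)\|\le2c_0\epsilon$. Hence, by (10),
$$\partial_wv\le-16c_0\|\hat g(a)\|+4c_0\epsilon\le-4c_0\epsilon .$$
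Since $V$ is bounded below, the procedure stops at some $a$. Compute $s_1\in\mathbb B$ within $r\epsilon/C$ of $\sigma(a)$, with $C$ large enough. There are two cases.

- If $\|\hat g(a)\|\le\epsilon/2$, then $\|h(s_1)\|\le\epsilon$ by (9). The algorithm returns $s_1$.
- Otherwise the path has length at least $r$, so $v(a)\le v(0)-4c_0r\epsilon$. Contraction gives $\|\sigma(0)-s_0\|\le2\|h(s_0)\|$. Since $\|\dot V\|\le\|h\|$,
$$v(0)-V(s_0)\le(4\beta+6)\|h(s_0)\|^2\le c_0r\epsilon,\qquad V(s_1)-v(a)\le c_0r\epsilon .$$
Thus $V(s_1)\le V(s_0)-2c_0r\epsilon$, and the next stage starts at $s_1$.

**Step 5. Conclusion.** As long as all rounds are good, each stage that does not return lowers $V$ by at least $r\epsilon/C$. There are then at most $S=C\Delta\epsilon^{-1-1/p}$ stages.

Take $\omega=\min\{1/12,\ \alpha/(2S(1+40\tau))\}$. By Lemma 6 and a union bound, all rounds are good with probability at least $1-\alpha$. A calibration then costs at most $(1+40\tau)(\ell+1)$ passes. Adding the cost of Step 3 and multiplying by $S$ proves the theorem. ∎

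### 4.3 Proof of Proposition 8

We may take $\beta=\tau=\mathsf b^2$, and we have $\|\Phi\|\le\mathsf b$. Let $\mathbb B$ be the closed ball of center $0$ and radius $4\mathsf b$.

For $s\in\mathbb B$, we have $\|\eta(s)-\eta(0)\|\le4\mathsf b$. Each posterior density at $\eta(s)$ is therefore at most $e^{8\mathsf b^2}$ times the corresponding density at $\eta(0)$. A variance is the minimum of the second moments about all centers, so
$$\Sigma(\eta(s))\preceq e^{8\mathsf b^2}\,\Sigma(\eta(0)).$$

Run Algorithm 2 once, with $f=m$, $x=\eta(0)$, $J=0$, $\bar\tau=\tau$ and $\delta=e^{-8\mathsf b^2}/(32\mathsf b^2)$. Take $\omega=\alpha/C$ with $C$ large enough. By Lemma 6, with probability at least $1-\alpha$ all rounds are good, and there are at most $1+5\tau/(4\delta)$ of them.

Let $U$ be spanned by the eigenvectors of $J$ whose eigenvalues exceed $4\delta$ in modulus, and let $P$ project on $U^\perp$. Then $\dim U\le\tau/(2\delta)=k_\star$ and $\|P\Sigma(\eta(0))\|\le8\delta$. On $\mathbb B$,
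$$\|P\Sigma(\eta(s))\|^2\le\beta\,\|P\Sigma(\eta(s))P\|\le8\delta\beta e^{8\mathsf b^2}=1/4 .$$
Hence, for all $a\in U$ with $\|a\|\le2\mathsf b$, the map $s\mapsto a+P\Phi(s)$ is a $1/2$-contraction of $\mathbb B$ into its interior. Define $\sigma$ and $g$ as in Step 2 of Section 4.2. The same derivative bounds hold.

By Brouwer's theorem, $\Phi$ has a fixed point $s_\star$ with $\|s_\star\|\le\mathsf b$. Then $s_\star=\sigma(s_\star-Ps_\star)$, so $g$ vanishes at a point of $\{a\in U:\|a\|\le\mathsf b\}$.

Cover this set by at most $(3\mathsf b/r)^{k_\star}$ closed balls centered in it, of radius $r=c_1\varepsilon^{1/(2p)}$, with $c_1\le\mathsf b/p$ small enough. On each ball, Step 3 of Section 4.2 builds a polynomial within $\sqrt\varepsilon/4$ of $g$ in at most $C\log(2/\varepsilon)$ passes.

Minimize the norm of each polynomial over its ball, which needs no E step. The smallest value found is at most $\sqrt\varepsilon/4$. At the corresponding point $a$, we have $\|g(a)\|\le\sqrt\varepsilon/2$. Computing $\sigma(a)$ to accuracy $\sqrt\varepsilon/(2\beta+2)$ gives the required point. ∎
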